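# DIVERGENCE OF HANKEL-NORM APPROXIMATIONS BY SUMS OF EXPONENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sums of $n$ exponentials that the Adamjan–Arov–Krein theorem attaches to a function $A$ on $\mathbb R^+$, and ask whether they converge to $A$ in $L^p$. For a generic real $C^\infty$-function supported in $[0,1]$ they do not, for any $p>1$: along a subsequence the errors outgrow any sequence prescribed in advance. On the other hand, if $A\in L^2$ and its Hankel singular values decay at least like some power of $n$, then some subsequence converges in $L^2$. This is close to best possible. We construct a complex-valued $A\in L^2$ with singular values $O(n^{-1/(\log\log n)^2})$ for which the whole sequence of $L^2$-errors tends to infinity.

## 1. Introduction

Let $\mathcal A$ be the class of $A\in L^2(\mathbb R^+)$ for which the Hankel operator
$$\Gamma_AF(x)=\int_0^\infty A(x+y)F(y)\,dy$$
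is compact on $L^2(\mathbb R^+)$. It contains $L^1\cap L^2$. Let $\sigma_0\ge\sigma_1\ge\dots$ be the singular values of $\Gamma_A$. For each $n$, the theorem of Adamjan, Arov and Krein (AAK) singles out a function
$$A_n(x)=\sum_{k=1}^nc_ke^{i\zeta_kx},\qquad \operatorname{Im}\zeta_k>0,$$
(with polynomial factors if nodes coincide) such that $\|\Gamma_{A-A_n}\|=\sigma_n$. We ask whether
$$\|A-A_n\|_{L^p(\mathbb R^+)}\to0.\tag{1.1}$$

The question comes from M. Carlsson's analysis [5] of the method of Beylkin and Monzón [3]; see also [2]. His first algorithm is designed to compute $A_n$ from samples of a compactly supported $C^1$-function. He estimates $A-A_n$ in weak norms, and remarks that nothing appears to support a bound by $\sigma_n$ in any $L^p$. This leads him to a second algorithm for $L^2$. We show how much can be expected of the first one.

1. For $p>1$ there is no bound by any sequence whatsoever, and (1.1) fails for a generic real $C^\infty$-function supported in $[0,1]$ (Theorem 3.1).
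2. If $A\in\mathcal A$ and $\sigma_n=O(n^{-\alpha})$ for some $\alpha>0$, then (1.1) holds for $p=2$ along a subsequence (Theorem 4.1). This covers every compactly supported $A\in L^2$.
3. If the constant $\alpha$ is replaced by $1/(\log\log n)^2$, then for complex $A\in\mathcal A$ every subsequence may diverge in $L^2$ (Theorem 5.1).

Section 2 reviews the AAK-theorem and earlier work. Sections 3, 4 and 5 contain the three results.

## 2. Review of the AAK-approximants

We write $\|\cdot\|_p$ for the norm in $L^p(\mathbb R^+)$, and $\|\cdot\|$ for the $L^2$-norm and the operator norm. Set $(F\otimes G)H=\langle H,G\rangle F$ and
$$\widetilde F(s)=\int_0^\infty F(x)e^{-sx}dx,$$
so that $L^2(\mathbb R^+)$ corresponds to the Hardy space $H^2$ of the right half plane. An *exponential polynomial* is a linear combination of functions $x^je^{-sx}$ with $\operatorname{Re}s>0$.

A bounded operator $K$ is called Hankel if $KS_h=S_h^*K$ for all right shifts $S_h$. By Kronecker's theorem, those of finite rank are the $\Gamma_R$ with $R$ an exponential polynomial, and $\operatorname{Ran}\Gamma_R=\operatorname{Span}\{R,R',\dots\}$. We use the following form of the results in [1]; see [13, Sections 1.8 and 4.1] and [5, Section 5].

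**THEOREM 2.1 (AAK).** *Let $A\in\mathcal A$ and $n\ge0$.*

*(a) There is exactly one Hankel operator $\Gamma_{A_n}$ of rank at most $n$ with $\|\Gamma_A-\Gamma_{A_n}\|\le\sigma_n$.*

*(b) Let $\Gamma_A\overline U=\lambda U$, where $U\ne0$ and $|\lambda|=\sigma_n>0$, and set $v=\lambda\widetilde U/\overline{\widetilde U}$ on $i\mathbb R$. For every $F\in L^2$, the transform of $\Gamma_{A-A_n}\overline F$ is the orthogonal projection of $v\overline{\widetilde F}$ onto $H^2$.*

*(c) If moreover $\sigma_n$ is simple, then $\widetilde U$ has exactly $n$ zeroes in $\operatorname{Re}s>0$, counted with multiplicity.*

We put $E_n(A)=A-A_n$. For Hankel matrices the error sequence is a column of the error matrix, so its $l^2$-norm is at most $\sigma_n$. The problem is thus special to the half line.

The closest positive results that we know concern trace class operators, and are due to Glover, Curtain and Partington [7] and Guiver and Opmeer [8]. They give uniform convergence of the Fourier transforms of $A_n$. Also, the inequality $\|E\|_1\le2\sum_k\sigma_k(E)$ from [7] yields
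$$\|E_n(A)\|_1\le4n\sigma_n+2\sum_{k\ge n}\sigma_k\to0.\tag{2.1}$$
In $L^2$, [7] gives error bounds for a different scheme, balanced truncation.

For fixed $n$, AAK-approximation is known to be discontinuous, in the uniform norm of the symbol, at multiple singular values [9, 12]. A related instability drives Section 3. Our results also have counterparts for Padé approximants. There generic divergence was shown by Borwein [4], and convergence of a subsequence is the Baker–Gammel–Wills conjecture, disproved by Lubinsky [10]. We are not aware of earlier results of either kind for (1.1).

Both of our examples use the fact that $E_n$ is continuous in a weak sense. Let $\Psi$ be the set of convolutions $F*G$ with $F,G\in L^1\cap L^2(\mathbb R^+)$. It contains every $\psi\in C_c^\infty(0,\infty)$, since $\psi=e^{-x}*(\psi+\psi')$.

**LEMMA 2.2.** *Let $A^j,A\in\mathcal A$. If $\Gamma_{A^j}\to\Gamma_A$ in the weak operator topology and $\sigma_n(A^j)\to\sigma_n(A)$, then $\int E_n(A^j)\psi\to\int E_n(A)\psi$ for all $\psi\in\Psi$.*

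*Proof.* The operators $\Gamma_{A_n^j}$ are uniformly bounded. Any weak limit point is a Hankel operator of rank at most $n$ within distance $\sigma_n(A)$ of $\Gamma_A$, and so equals $\Gamma_{A_n}$. Finally, $\int E\,(F*G)=\langle\Gamma_EG,\overline F\rangle$. □

## 3. Divergence for smooth functions

Let $X$ be the Fréchet space of real $C^\infty$-functions on $[0,\infty)$ that vanish on $[1,\infty)$.

**THEOREM 3.1.** *Let $(M_n)$ be any positive sequence. For all $A$ in a dense $G_\delta$-subset of $X$, the singular values of $\Gamma_A$ are simple and there are $n_j\to\infty$ such that*
$$\frac{\|A-A_{n_j}\|_p}{M_{n_j}}\to\infty\qquad\text{for all }1<p\le\infty.$$

The proof has two steps. A perturbation that is small in $C^\infty$ can make the moduli of a positive and a negative eigenvalue cross. On one side of the crossing a node escapes to infinity, and the error develops a spike at $x=0$.

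For $A\in X\setminus\{0\}$, the operator $\Gamma_A$ is self-adjoint and has infinite rank. Its real eigenfunctions with non-zero eigenvalue lie in $X$. Integration by parts gives
$$\Gamma_AF'=-(\Gamma_AF)'-F(0)A,\qquad F\in X.\tag{3.1}$$
If $\Gamma_AU=\lambda U$ and $\Gamma_AV=\mu V$ with $U,V\in X$, it follows that
$$(\lambda+\mu)\langle U',V\rangle=-\mu\,U(0)V(0).\tag{3.2}$$
This link between the eigenvalues $\pm\lambda$ is familiar from [11].

**LEMMA 3.2.** *Let $\Omega\subset X$ be open and non-empty, and let $N\in\mathbb N$. There are $n\ge N$ and a line segment $A^\tau=A^0+\tau P$ in $\Omega$, defined for $\tau$ near $0$, with the following properties. The operator $\Gamma_{A^\tau}$ has simple eigenvalues $\lambda_+(\tau)>0>\lambda_-(\tau)$, analytic in $\tau$. Their moduli are $\sigma_{n-1}(A^\tau)$ and $\sigma_n(A^\tau)$ in some order, and their sum changes sign at $\tau=0$.*

*Proof.* Pick $A\in\Omega\setminus\{0\}$ and $m$ such that $\Omega$ contains a $C^m$-ball around $A$. Let $t$ be large and $\epsilon=t^{-2m-3}$. Constants below do not depend on $t$. Let $\Pi$ be the spectral projection of $\Gamma_A$ for $\{|\lambda|\ge\epsilon/t\}$.

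A unit vector $F\in\operatorname{Ran}\Pi$ equals $\Gamma_AG$ with $\|G\|\le t^{2m+4}$, so $\|F^{(j)}\|\le\|A^{(j)}\|_1t^{2m+4}$. The Gagliardo–Nirenberg inequality $\|F\|_\infty\le C_j\|F\|^{1-1/(2j)}\|F^{(j)}\|^{1/(2j)}$ with $j=8(m+2)$ gives
$$\|F\|_\infty\le Ct^{1/8}.\tag{3.3}$$
An orthonormal basis of $\operatorname{Ran}\Pi$ therefore satisfies $\sum|U_k(x)|^2\le Ct^{1/4}$. Integrating over $[0,1]$, we get
$$\operatorname{Rank}\Pi\le Ct^{1/4}.\tag{3.4}$$
Hence $[\epsilon,2\epsilon]$ contains an interval $[\rho-4h,\rho+4h]$, with $h=c\,\epsilon t^{-1/4}$, that is free from singular values of $\Gamma_A$.

Fix $\chi\in X$ equal to $1$ on $[0,1/2]$ and set
$$A^\tau=A+\chi\cdot\big((\rho+\tau)\,2te^{-tx}-\rho\,2t^2e^{-t^2x}\big),\qquad|\tau|\le h.$$
Then $\|A^\tau-A\|_{C^m}\le C\epsilon t^{2m+2}=C/t$, so $A^\tau\in\Omega$ for large $t$.

The Hankel operators of $2te^{-tx}$ and $2t^2e^{-t^2x}$ are the projections onto the unit vectors $\phi_1=\sqrt{2t}\,e^{-tx}$ and $\phi_2=\sqrt2\,te^{-t^2x}$. We have $\langle\phi_1,\phi_2\rangle\le2t^{-1/2}$ and, by (3.3),
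$$\|\Pi\phi_k\|\le Ct^{1/8}\|\phi_k\|_1\le Ct^{-3/8}.$$
So there are orthonormal $g_1,g_2\in\operatorname{Ker}\Pi$ with $\|g_k-\phi_k\|\le Ct^{-3/8}$. Removing $\chi$ changes the operator by $O(\epsilon e^{-t/2})$. Thus, for large $t$,
$$\big\|\Gamma_{A^\tau}-\big(\Gamma_A\Pi+(\rho+\tau)g_1\otimes g_1-\rho\,g_2\otimes g_2\big)\big\|\le C\epsilon t^{-3/8}<h/4.$$

By Weyl's inequalities, $\Gamma_{A^\tau}$ has exactly two eigenvalues with modulus in $[\rho-3h,\rho+3h]$, counted with multiplicity. They satisfy $|\lambda_+-\rho-\tau|<h/4$ and $|\lambda_-+\rho|<h/4$. Being simple, they are analytic in $\tau$. Their sum has opposite signs at $\tau=\pm h$, so it changes sign at an isolated zero, which we take as the new origin for $\tau$. Finally, $n-1$ is the number of singular values of $\Gamma_A$ above $\rho$, and this tends to infinity with $t$. □

**LEMMA 3.3.** *Let $A^\tau$ and $n$ be as in Lemma 3.2. For small $\tau$ on one side of $0$ there are real $F_\tau\in L^1\cap L^2$ such that*
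$$\|F_\tau\|=1,\qquad\Gamma_{E_n(A^\tau)}F_\tau=\pm\sigma_n(A^\tau)F_\tau,\qquad\lim_{\tau\to0}\|F_\tau\|_1=0.$$

*Proof.* Choose real normalized eigenfunctions for $\lambda_\pm(\tau)$ that depend continuously on $\tau$ in $L^2$. By the eigenvalue equation they do so in $X$. By (3.2), one of them vanishes at $x=0$ when $\tau=0$. Call this branch $(\lambda,U)$ and the other $(\mu,V)$.

At $\tau=0$, (3.1) shows that $U'=cV$ with $c\ne0$. If also $V(0)=0$, then $U''$ would be a multiple of $U$, which is impossible as $U$ has compact support. Thus $U'(0)=cV(0)\neq0$. For small $\tau$, (3.2) gives
$$-\frac{U(0)}{U'(0)}=\Big(1-\frac{|\lambda|}{|\mu|}\Big)\frac{\langle U',V\rangle}{V(0)U'(0)},$$
and at $\tau=0$ the last fraction equals $V(0)^{-2}>0$. Let $\tau\to0$ from the side where $|\lambda|<|\mu|$. Then $|\lambda|=\sigma_n(A^\tau)$ and $t_0=-U'(0)/U(0)\to+\infty$.

Put $W=U''$. For $s>0$ we have, uniformly in $\tau$,
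$$s^2\widetilde U(s)=sU(0)+U'(0)+\widetilde W(s)=U'(0)(1-s/t_0)+O(1/s).\tag{3.5}$$
Hence $\widetilde U(t)=0$ for some $t\in[t_0/2,2t_0]$, and
$$\widetilde F(s)=\frac{s^2}{s^2-t^2}\,\widetilde U(s)$$
defines a real $F\in L^2$. The fraction is real on $i\mathbb R$, so $v\overline{\widetilde F}=\lambda\widetilde F$. By Theorem 2.1(b), $\Gamma_{E_n(A^\tau)}F=\lambda F$.

Subtracting from the first equality in (3.5) its value at $s=t$, we obtain
$$\widetilde F(s)=\frac{U(0)}{s+t}+\frac1{s+t}\cdot\frac{\widetilde W(s)-\widetilde W(t)}{s-t}.$$
The last fraction is the transform of $-\int_0^\infty e^{-ty}W(x+y)\,dy$. Therefore
$$\|F-U(0)e^{-tx}\|_q\le t^{-2}\|W\|_q,\qquad q=1,2.$$
Since $|U(0)|$ is comparable to $1/t$, we get $\|F\|_1\le Ct^{-2}$ and $\|F\|\ge C^{-1}t^{-3/2}$. Take $F_\tau=F/\|F\|$. □

**LEMMA 3.4.** *For each $k$, the open set $\{A\in X:\sigma_k>\sigma_{k+1}\}$ is dense.*

*Proof.* Suppose that $\sigma_k=\sigma_{k+1}$ throughout a non-empty open set not containing $0$. Choose $A$ in it so that $\sigma=\sigma_k$ has minimal multiplicity. The singular values equal to $\sigma$ then remain equal to each other under small perturbations.

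Some eigenfunction $U$ with eigenvalue $\lambda=\pm\sigma$ vanishes at $0$. This is clear if one of the two eigenspaces has dimension at least $2$, and otherwise it follows from (3.2). By (3.1), $U'$ is an eigenfunction for $-\lambda$. If $U'(0)=0$ we replace $U$ by $U'$ and repeat. This must stop, since the derivatives of a non-zero element of $X$ are linearly independent. So we may assume that $\|U\|=1$ and $U(0)=0\neq V(0)$, where $V=U'/\|U'\|$.

Let $P\in X$. As the singular values do not split along $A+\tau P$, first order perturbation theory shows that the compressions of $\Gamma_P$ to the two eigenspaces are opposite scalars. Thus $\int P\,(U*U+V*V)=0$ for all $P\in X$. This contradicts $U*U+V*V=V(0)^2x+O(x^2)$. □

*Proof of Theorem 3.1.* For $N\ge2$, let $O_N$ be the set of $A\in X$ such that
$$\Big|\int E_n(A)\psi\Big|>NM_n\max(\|\psi\|_1,\|\psi\|_N)$$
for some $n\ge N$ and $\psi\in\Psi$. It is open by Lemma 2.2.

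To see that it is dense, apply Lemmas 3.2 and 3.3 and take $\psi=F_\tau*F_\tau$. The left hand side is $\sigma_n(A^\tau)$, which has a positive limit as $\tau\to0$. The right hand side tends to $0$, because $\|\psi\|_\infty\le1$ and $\|\psi\|_1\to0$.

For $A\in O_N$, Hölder's inequality gives an $n\ge N$ with $\|E_n(A)\|_p>NM_n$ for all $p\ge N/(N-1)$. Now apply Baire's theorem to the sets $O_N$ and those of Lemma 3.4. □

*Remark 1.* By (3.4), $\Gamma_A$ is of trace class for $A\in X$. So (2.1) shows that the range $p>1$ is exact.

*Remark 2.* The inequality $\|E^2\|_2\le2\sigma_n\|E\|_2$ for $E=E_n(A)$ appears near the end of [5, Section 5.4]. With (2.1) and $\|E\|_2\le\|E\|_1^{1/3}\|E\|_4^{2/3}$ it would give $\|E\|_4\to0$, so it cannot hold as printed. The calculation there concerns the square of the Fourier transform, which corresponds to $E*E$.

## 4. Convergence of a subsequence

For $p=2$, the divergence in Theorem 3.1 cannot be extended to all $n$.

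**THEOREM 4.1.** *Let $A\in\mathcal A$ satisfy $\sigma_n=O(n^{-\alpha})$ for some $\alpha>0$. Then*
$$\liminf_{n\to\infty}\|A-A_n\|_2=0.$$

The hypothesis holds if $\int x|A|^2dx<\infty$, since $\Gamma_A$ is then Hilbert–Schmidt.

Let $U_k$ be orthonormal eigenvectors of $G=\Gamma_A\Gamma_A^*$ for the eigenvalues $\sigma_k^2$, and put $a_k=\langle A,U_k\rangle$. As $\Gamma_A(re^{-rx})\to A$ when $r\to\infty$, we have $A\perp\operatorname{Ker}G$ and $\sum|a_k|^2=\|A\|^2$.

We shall use the Lyapunov equations of systems theory, cf. [6]. Suppose that $A$ lies in a finite dimensional space $\mathcal H$ of exponential polynomials that is invariant under $D=d/dx$. Define $\delta\in\mathcal H$ by $F(0)=\langle F,\delta\rangle$ for $F\in\mathcal H$. Since $G=\int_0^\infty e^{yD}A\otimes e^{yD}A\,dy$, we have on $\mathcal H$
$$D+D^*=-\delta\otimes\delta,\qquad DG+GD^*=-A\otimes A.\tag{4.1}$$
Take $(U_k)$ to be a basis of $\mathcal H$, and write $D_{jk}=\langle DU_k,U_j\rangle$ and $\delta_k=\overline{U_k(0)}$. Eliminating $D^*$ gives
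$$(\sigma_j^2-\sigma_k^2)D_{jk}=a_j\overline{a_k}-\sigma_j^2\delta_j\overline{\delta_k}.\tag{4.2}$$
In particular, $|a_k|=\sigma_k|\delta_k|$.

**PROPOSITION 4.2.** *Let $A\in\mathcal A$, $n\geq 1$ and $\sigma_n<\sigma<\sigma_{n-1}$. Put $d_k=|\sigma_k^2/\sigma^2-1|$, and let $L\ge4$ satisfy $\inf_kd_k>e^{-L}$. If $R$ is an exponential polynomial with $\operatorname{Rank}\Gamma_R\le n$ and $\|\Gamma_{A-R}\|<\sigma$, then*
$$\|A-R\|^2\le C\Big(\sum_{\sigma_k<\sigma/2}|a_k|^2+\log L\sum_{\sigma_k\ge\sigma/2}\frac{|a_k|^2}{d_k}\Big),\tag{4.3}$$
*where $C$ is an absolute constant.*

*Proof.* We may take $\sigma=1$. Call the two sums $S_0$ and $S_1$.

*Step 1: reduction to finite rank.* By compactness, $e^{-\eta x}A\to A$ in the norm $\|A\|+\|\Gamma_A\|$ as $\eta\downarrow0$. These functions lie in $L^1\cap L^2$, where exponential polynomials are dense. So $A$ is a limit of exponential polynomials in that norm, and the hypotheses eventually hold for these with the same $R$ and $L$.

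The measures with mass $|a_k|^2$ at $\sigma_k$ converge weakly, and their supports stay in a compact set not containing $1$. On this set, the right hand side of (4.3) is the integral of a bounded upper semicontinuous function. Thus (4.3) passes to the limit. We may therefore assume that $A$ and $R$ lie in a space $\mathcal H$ as above.

*Step 2: reduction to a trace.* The space $\mathcal K=\operatorname{Ran}\Gamma_R$ is $D$-invariant, and has dimension $n$ because $\sigma_{n-1}>1$. Let $P$ be the projection onto $\mathcal H\ominus\mathcal K$. Then $P\Gamma_R=0$, so $\|P\Gamma_A\|\le1$. Put $\kappa=\delta-P\delta$. By (4.1),
$$\beta:=\|\kappa\|^2=-2\operatorname{Re}\operatorname{tr}(D|_{\mathcal K}).$$
With $E=A-R$ we have $\overline E=\Gamma_E^*\delta=\Gamma_E^*\kappa+\Gamma_A^*P\delta$. Since $PD=PDP$, (4.1) also gives
$$\|PA\|^2=-\operatorname{tr}\big(PGP(D+D^*)\big)=\|\Gamma_A^*P\delta\|^2.$$
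Hence $\|E\|\le\sqrt\beta+\|PA\|$.

Now $\sum_{j<n}a_jU_j=\Gamma_AF$ for an $F$ with $\|F\|^2=\sum_{j<n}|a_j|^2/\sigma_j^2$. Therefore
$$\|PA\|\le\|P\Gamma_A\|\Big(\sum_{j<n}\frac{|a_j|^2}{\sigma_j^2}\Big)^{1/2}+\Big(\sum_{k\ge n}|a_k|^2\Big)^{1/2}.\tag{4.4}$$
So $\|PA\|^2\le2(S_0+S_1)$, and it remains to estimate $\beta$.

*Step 3: $\mathcal K$ as a graph.* Write $\mathcal H=\mathcal H_+\oplus\mathcal H_-$, where $\mathcal H_+=\operatorname{Span}\{U_j\}_{j<n}$. From now on $j<n\le k$. Let $Q=|G-I|$ on $\mathcal H$.

For $F\in\mathcal H\ominus\mathcal K$ we have $\langle GF,F\rangle\le\|F\|^2$, that is, $\|Q^{1/2}F_+\|\le\|Q^{1/2}F_-\|$. Comparing dimensions, we see that $\mathcal H\ominus\mathcal K$ is a graph over $\mathcal H_-$. Taking orthogonal complements gives
$$\mathcal K=\{F+TF:F\in\mathcal H_+\},\qquad T=Q^{1/2}ZQ^{-1/2},$$
where $Z:\mathcal H_+\to\mathcal H_-$ is a contraction.

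In block notation, $D|_{\mathcal K}$ is similar to $D_{++}+D_{+-}T$. By (4.2),
$$D_{+-}=Y-\delta_+\otimes\delta_-,\qquad Y_{jk}=\frac{a_j\overline{a_k}-\sigma_k^2\delta_j\overline{\delta_k}}{d_j+d_k}.$$
With $\phi=\delta_++T\delta_+\in\mathcal K$, this yields
$$\beta=2\operatorname{Re}\langle\phi,\delta\rangle-\|\delta_+\|^2-2\operatorname{Re}\operatorname{tr}(YT).$$
Here $|\langle\phi,\delta\rangle|=|\langle\phi,\kappa\rangle|\le\sqrt\beta\,\|\phi\|$. Since $Q\le I$ on $\mathcal H_-$,
$$\|\phi\|^2\le\sum_j|\delta_j|^2(1+1/d_j)=\sum_j|a_j|^2/d_j\le S_1.$$
It follows that
$$\beta\le4S_1+4|\operatorname{tr}(YT)|.\tag{4.5}$$

*Step 4: the remaining trace.* We have $|\delta_j|\le|a_j|$ and $\sigma_k^2|\delta_k|\le|a_k|$. So $\operatorname{tr}(YT)$ is the difference of two sums of the form
$$\sum_{j,k}Z_{kj}\,x_jy_k\,\frac{d_k}{d_j+d_k},\qquad|x_j|\le\frac{|a_j|}{\sqrt{d_j}},\quad|y_k|\le\frac{|a_k|}{\sqrt{d_k}}.$$
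We separate the variables in $d_k/(d_j+d_k)$ and use $\|Z\|\le1$.

For the $k$ with $\sigma_k<1/2$, this fraction equals $d_k\sum_{l\ge0}\sigma_k^{2l}\sigma_j^{-2l-2}$. These $k$ contribute at most $C\sqrt{S_0S_1}$.

For the other $k$ we use a version of the classical logarithmic bound for triangular truncation. By Mellin inversion, with $\epsilon=1/L$,
$$\frac{d_k}{d_j+d_k}=\frac12\int_{\mathbb R}\frac{(d_k/d_j)^{\epsilon+iu}}{\sin\pi(\epsilon+iu)}\,du.$$
We have $d_k^\epsilon\le1$ and $d_j^{-\epsilon}\le e$. Also $|\sin\pi(\epsilon+iu)|^2=\sin^2\pi\epsilon+\sinh^2\pi u$, so $\int|\sin\pi(\epsilon+iu)|^{-1}du\le C\log L$. These $k$ contribute at most $CS_1\log L$. Inserting both bounds in (4.5) finishes the proof. □

*Proof of Theorem 4.1.* We may assume that $\Gamma_A$ has infinite rank. The level $\sigma$ in (4.3) will be chosen by averaging.

Let $m$ be large, let $r=2^{-m}$, and let $M$ be the number of $k$ with $\sigma_k^2\ge r/4$. By hypothesis, $L=\max(4,\log 9M)=O(m)$. Set
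$$J=\{u\in[r,2r]:|u-\sigma_k^2|>r/(4M)\text{ for all }k<M\}.$$
Then $|J|\ge r/2$, and $\inf d_k>e^{-L}$ whenever $\sigma^2\in J$. Treating $\sigma_k^2\ge4r$ and $\sigma_k^2<4r$ separately, we find
$$\frac1{|J|}\int_J\frac{u\,du}{|\sigma_k^2-u|}\le CL\,\frac r{\sigma_k^2},\qquad k<M.$$
So for some $\sigma^2\in J$ the second sum in (4.3) is at most $CLb_m$, where
$$b_m=\sum_{k:\ \sigma_k^2\ge2^{-m}/4}\frac{2^{-m}}{\sigma_k^2}|a_k|^2.$$

Let $n_m$ be the number of singular values above this $\sigma$, so that $n_m\to\infty$. Proposition 4.2 with $R=A_{n_m}$ gives
$$\|A-A_{n_m}\|^2\le C\sum_{\sigma_k^2<2^{-m}}|a_k|^2+C_A\,b_m\,m\log m.$$
The first term tends to $0$. Interchanging sums shows that $\sum b_m\le8\|A\|^2$. As $\sum1/(m\log m)=\infty$, we must have $\liminf b_m\,m\log m=0$. □

*Remark.* The proof of (4.4) applies to any $A\in\mathcal A$ of infinite rank, with $P$ the projection onto $(\operatorname{Ran}\Gamma_{A_n})^\perp$. Then $\|P\Gamma_A\|\le\sigma_n$, and $\|PA\|\to0$ by dominated convergence. So the $L^2$-divergence disappears if the nodes are kept and the weights are refitted by least squares, as in the last step of Carlsson's second algorithm.

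## 5. Divergence of the whole sequence

The last proof had little room to spare. The following example shows that this is inherent in the problem.

**THEOREM 5.1.** *There are a complex-valued $A\in\mathcal A$ with simple singular values and constants $c,C>0$ such that, for all large $n$,*
$$\sigma_n\le Cn^{-1/(\log\log n)^2}\qquad\text{and}\qquad\|A-A_n\|_2\ge c(\log\log n)^{1/4}.$$

In this section the $U_k$ are chosen so that $\Gamma_A\overline{U_k}=\sigma_kU_k$. Evaluation at $0$ then gives $a_k=\sigma_kU_k(0)$. We first compute the error when only one singular value is discarded. That the error symbol is then all-pass is well known [6].

**LEMMA 5.2.** *Let $\Gamma_A$ have rank $n+1$, let $\sigma_n$ be simple, and put $\theta_k=\arg (U_k(0)^2)$. Then*
$$\|E_n(A)\|^2=\sigma_n^2\Big(|U_n(0)|^2+2\sum_{k<n}|U_k(0)|^2\,\frac{\sigma_k^2-\sigma_k\sigma_n\cos(\theta_k-\theta_n)}{\sigma_k^2-\sigma_n^2}\Big).\tag{5.1}$$

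*Proof.* Write $U=U_n$ and $E=E_n(A)$. We have $\widetilde U=p/q$, where $\deg p\le n$, $\deg q=n+1$, and the zeroes of $q$ lie in $\operatorname{Re}s<0$. By Theorem 2.1(c), $p$ has $n$ zeroes in $\operatorname{Re}s>0$. Hence $U(0)\ne0$, and the rational function
$$v(s)=\sigma_n\widetilde U(s)\big/\overline{\widetilde U(-\bar s)}$$
has all its poles in $\operatorname{Re}s<0$. By Theorem 2.1(b), $\widetilde E=v-v(\infty)$. Expanding at infinity gives $E(0)=2v(\infty)\operatorname{Re}\big(U'(0)/U(0)\big)$.

On $i\mathbb R$ we have $|v|=\sigma_n$, so $|\widetilde E|^2=-2\operatorname{Re}\big(\overline{v(\infty)}\widetilde E\big)$. Plancherel's theorem and Fourier inversion at the jump $x=0$ now yield
$$\|E\|^2=-\operatorname{Re}\big(\overline{v(\infty)}E(0)\big)=-2\sigma_n^2\operatorname{Re}\frac{U'(0)}{U(0)}.$$
Finally, take $\mathcal H=\operatorname{Ran}\Gamma_A$ and write $U'(0)=\sum_kD_{kn}U_k(0)$. Inserting $\operatorname{Re}D_{nn}=-|U(0)|^2/2$ and (4.2) gives (5.1). □

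If the phases $\theta_k$ alternate between $0$ and $\pi$, every second term in (5.1) retains a small denominator. We shall arrange this for all $n$ at once, by placing the terms of $A$ at widely separated frequencies.

**PROPOSITION 5.3.** *Let $\gamma_0>\gamma_1>\dots$ tend to $0$, and let $w_k>0$ satisfy $\sum\gamma_k^2w_k<\infty$. There is an $A\in\mathcal A$ with simple singular values such that $|\sigma_n-\gamma_n|\le\gamma_n/4$ and*
$$\|E_n(A)\|^2\ge\Delta_n:=\frac18\sum_{\substack{k<n\\ n-k\text{ odd}}}\frac{\gamma_n^2w_k}{1-\gamma_n/\gamma_k}\qquad\text{for all }n.$$

*Proof.* For real $\omega_k$, define unit vectors $f_k$ and partial sums $A^{(m)}$ by
$$f_k=\sqrt{w_k}\,e^{(i\omega_k-w_k/2)x},\qquad A^{(m)}=\sum_{k\le m}(-1)^k\gamma_k\sqrt{w_k}\,f_k.$$
The Hankel operator of the $k$th term has integral kernel $(-1)^k\gamma_kf_k(x)f_k(y)$. Put $\eta_k=\frac14\min_{j\ne k}|\gamma_j-\gamma_k|$. We choose $\omega_m$ and unit vectors $\psi_m\in\Psi$ inductively so that:

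1. For $k\le m$, the singular values and vectors of $\Gamma_{A^{(m)}}$ satisfy $|\sigma_k-\gamma_k|<\eta_k$ and $|U_k(0)^2-(-1)^kw_k|<w_k/2$.
2. For $n\le m$, we have $|\int E_n(A^{(m)})\psi_n|^2>\Delta_n$.
3. $\sum_{k<m}|\langle f_m,f_k\rangle|\le2^{-m}$.

For $m=0$, take $\omega_0=0$ and any unit $\psi_0\in\Psi$ with $\int A^{(0)}\psi_0\neq0$. Suppose that the choices have been made up to $m-1$, and let $\omega_m\to\infty$. Then $f_m\to0$ weakly, so condition 3 eventually holds.

Let $f$ be the normalized projection of $f_m$ onto $(\operatorname{Ran}\Gamma_{A^{(m-1)}})^\perp$, so that $\|f-f_m\|\to0$. Replacing $f_m$ by $f$ in the kernel changes $\Gamma_{A^{(m)}}$ by $o(1)$ in norm. The resulting operator has the old singular values and vectors, followed by $\gamma_m$ and $i^mf$.

These are simple eigenpairs of the real-linear symmetric map $F\mapsto\Gamma\overline F$, with gaps independent of $\omega_m$. Hence the singular values and vectors of $\Gamma_{A^{(m)}}$ differ from them by $o(1)$, up to the signs of the vectors. Since $U_k(0)=\langle A^{(m)},U_k\rangle/\sigma_k$, the numbers $U_k(0)^2$ tend to their old values for $k<m$, and to $(-1)^mw_m$ for $k=m$. So condition 1 eventually holds.

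Moreover, $\Gamma_{A^{(m)}}\to\Gamma_{A^{(m-1)}}$ weakly, and $\sigma_n(A^{(m)})\to\sigma_n(A^{(m-1)})$ for $n<m$. By Lemma 2.2, condition 2 eventually holds for $n<m$. Fix such an $\omega_m$.

It remains to choose $\psi_m$. Apply Lemma 5.2 to $A^{(m)}$. All terms in (5.1) are positive. If $m-k$ is odd, condition 1 gives $\cos(\theta_k-\theta_m)<0$ and $\sigma_k-\sigma_m\le\frac32(\gamma_k-\gamma_m)$. The $k$th term is then at least
$$\frac{\sigma_m^2|U_k(0)|^2\sigma_k}{\sigma_k-\sigma_m}\ge\frac9{64}\,\frac{\gamma_m^2w_k\gamma_k}{\gamma_k-\gamma_m}.$$
Thus $\|E_m(A^{(m)})\|^2>\Delta_m$, and $\psi_m$ exists because $\Psi$ is dense in $L^2$. This completes the induction.

By condition 3, the Gram matrix of $(f_k)$ has norm at most $3$. Hence $A^{(m)}$ converges in $L^2$ to some $A$, and $\|\Gamma_A-\Gamma_{A^{(m)}}\|\le3\gamma_{m+1}$. So $A\in\mathcal A$ and $|\sigma_k(A)-\gamma_k|\le\eta_k$, which makes the singular values simple. Letting $m\to\infty$ in condition 2 and using Lemma 2.2 once more gives $\|E_n(A)\|^2\ge\Delta_n$. □

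*Proof of Theorem 5.1.* Put $\ell_k=\log(k+2000)>e^2$ and
$$\gamma_k=\exp\Big(-\frac{\ell_k}{\log^2\ell_k}\Big),\qquad\gamma_k^2w_k=\frac1{(k+2000)\,\ell_k\log^{3/2}\ell_k}.$$
Proposition 5.3 applies and gives the stated bound on $\sigma_n$. For large $n$ and $n/2\le k<n$, the mean value theorem shows that
$$1-\frac{\gamma_n}{\gamma_k}\le\log\frac{\gamma_k}{\gamma_n}\le\frac{C(n-k)}{n\log^2\ell_n}.$$
In particular $\gamma_n/\gamma_k$ is bounded below. Therefore
$$\Delta_n\ge\frac{c\,\log^{1/2}\ell_n}{\ell_n}\sum_{\substack{j\le n/2\\ j\text{ odd}}}\frac1j\ge c'(\log\log n)^{1/2}.\qquad\square$$

*Remark.* We have not located the exact threshold between the decay rates in Theorems 4.1 and 5.1. We also do not know whether the whole sequence can diverge for an $A\in L^1\cap L^2$.
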